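# No Second Opinion Needed: When Single Labels Are Optimal among All Adaptive Strategies for Comparing Multiclass Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when it pays to relabel a test set. Dorner and Hardt showed that, for two classes and large budgets, one label per data point compares classifiers more reliably than a majority vote of fixed size. They left multiclass tasks and adaptive labeling open. We address both questions for any number of classes with uniformly spread annotator errors. Suppose that a label that sides with exactly one of two classifiers is correct at least half of the time. Then single labels are optimal among all adaptive labeling strategies and all ways of scoring. Optimality is exact at every budget if the classifiers agree on at least half of the data, and holds for the error exponent otherwise. For three or more classes, the threshold on label correctness is sharp. Below it, even plurality voting can need an arbitrarily small fraction of the budget that single labels need. We also treat data points of varying difficulty and leaderboards with many classifiers.

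## 1 Introduction

A benchmark designer who distrusts a label has many remedies. She can ask for a third opinion when the first two conflict, or keep asking until one answer has a clear lead. She can drop contested data points, weight them by agreement, or score models against soft labels. Each remedy uses labels that could have gone to new data points.

Dorner and Hardt (2024) analyzed one such remedy. They proved that for comparing two binary classifiers, a majority vote over a fixed number of labels loses to single labels once the budget is large. This leaves open whether a better design would win. Their conclusion names two candidates, adaptive labeling and plurality voting over more than two classes, and calls the multiclass case a challenging open problem.

We compare single labels with all such designs at once. In our model there are $K$ classes, and each label is correct with probability $q$ and otherwise uniform over the wrong classes. The designer buys $k$ labels one at a time. She may use all earlier labels to decide which data point gets the next one. Any rule may then be used to pick the better of two classifiers. Call a label *decisive* if it agrees with exactly one of them.

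**Theorem 1 (Informal).** *Suppose decisive labels are correct at least half of the time. Then no labeling strategy and decision rule does better than labeling $k$ data points once and comparing test accuracies. This holds at every budget if the classifiers agree on at least half of the data, and for the error exponent in general. For every $K\ge3$, the threshold on decisive labels cannot be lowered.*

The condition on decisive labels always holds for two classes, so adaptivity does not help there. For independent classifiers that beat chance, it holds for every $K$ once $q\ge 1/2$. When it fails, relabeling can win by a wide margin. With many classes, labeling until some answer repeats reduces the required budget to at most twice the precision of decisive labels, as a fraction of the single-label budget. Plain plurality voting can also save an unbounded factor.

Large deviation rates cannot establish optimality at a finite budget. We instead replace each relabeled data point by a more informative surrogate whose log-likelihood ratios lie on a common lattice. The error probability then becomes a Fourier integral. At each frequency, the integrand yields a submartingale under every labeling strategy.

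### 1.1 Related Work

**Label budgets for evaluation.** The closest work is Dorner and Hardt (2024), from which we take the budget model and the gap indicator. Their theorem allows some dependence between label accuracy and classifier errors, which we cover only in a minimax sense (Section 4.4). They also conjecture a finite-sample version for majority votes with ties counted as failures. We break ties by a fair coin and do not address that formulation. Pandita et al. (2025) study the trade-off by simulation in a different model. For accuracy, their significance tests favor one or two labels on datasets with few classes and many labels on a dataset with twelve. Sheng et al. (2008) and Cheng et al. (2022) study repeated labels for training.

**Adaptive crowdsourcing.** Lee and Valiant (2021) determine, up to constant factors, how many adaptive flips are needed to estimate the fraction of positive coins in a population of noisy coins. The choice between one label and three depends on exactly these constants. Karger et al. (2014) and Khetan and Oh (2016) study adaptivity when the goal is to recover the label of every data point.

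**Information flow on trees.** Evans et al. (2000) showed that for binary symmetric noise, a tree is less informative about its root than the same paths made disjoint. In our terms, this covers non-adaptive strategies for two binary classifiers that always disagree. Abbe and Boix-Adserà (2019) show that the related subadditivity inequalities can fail for non-uniform priors and for larger alphabets. Multiclass comparison involves both.

**Tools.** We use the comparison of experiments of Blackwell (1953) and the standard Fourier calculus of symmetric channels (Richardson and Urbanke, 2008). Replacing a channel by a simpler, more informative one is known as upgrading (Tal and Vardy, 2013). Our surrogate was suggested by the additivity of symmetrized relative entropy, as used by Formentin and Külske (2009).

## 2 Formal Setup

Data points $x\sim\mathcal D$ are drawn independently and have correct labels $y(x)\in\{1,\dots,K\}$. Given $x$, each purchased label independently equals $y(x)$ with probability $q\in(1/K,1)$, and each other class with probability $u=(1-q)/(K-1)$. We set
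$$\lambda=q-u,\qquad r=q/u .$$

This is the only class-conditional noise under which test accuracy with single labels orders every pair of classifiers correctly in the limit. To see this, take a confusion matrix $W$. Correcting a prediction $j$ on points of class $i$ raises expected test accuracy at the rate $W(i|i)-W(j|i)$. If two such rates differ, a classifier that corrects slightly fewer errors of the more valuable kind wins. If all rates are equal, the noise is uniform.

We compare a better classifier $c_b$ with a worse classifier $c_w$. Their errors may be correlated in any way. A *problem* is a joint law of $(y(x),c_b(x),c_w(x))$, and we write
$$\pi_b=\mathbb P(c_b=y\ne c_w),\qquad \pi_w=\mathbb P(c_w=y\ne c_b),\qquad \pi_0=\mathbb P(c_b,c_w,y\text{ all differ}).$$
The margin is $\epsilon=\pi_b-\pi_w\in(0,1)$, and the disagreement rate is $d=\pi_b+\pi_w+\pi_0$.

A *procedure* with budget $k$ has two parts, and both may be randomized.

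- The **labeling strategy** runs for $k$ rounds. In each round it buys a label for a new data point or for any earlier one. Its choice may depend on all labels so far, but not on the data points' features or the classifiers' predictions.
- The **decision rule** receives all labels and both classifiers' predictions on the labeled points. The classifiers are listed in uniformly random order, and the rule picks one.

The *error* is the probability of picking $c_w$. A procedure may know $q,\pi_b,\pi_w,\pi_0$. A strategy that stops early can be padded with labels that are then ignored.

A procedure is *neutral* if its choices do not change when the class names are permuted on any one data point, in both the labels and the predictions. Plurality voting, adaptive tie-breaking, stopping at a given lead, filtering by agreement and soft labels are all neutral. A non-neutral procedure can be tailored to one problem. For example, it might exploit that $c_b$ never predicts class 1.

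We therefore judge non-neutral procedures on the *symmetrized* problem, in which every data point has its class names permuted independently and uniformly. Symmetrizing preserves both accuracies, $\pi_b,\pi_w,\pi_0$ and the noise model. A neutral procedure makes the same choices with and without the permutations, so it has the same error on both problems.

## 3 Parameterizing the Evidence in a Label

The gap indicator $G$ of a label is $1$ if the label agrees only with $c_b$, is $-1$ if it agrees only with $c_w$, and is $0$ otherwise. Its law is
$$g_+:=\mathbb P(G=1)=\lambda\pi_b+ud,\qquad g_-:=\mathbb P(G=-1)=\lambda\pi_w+ud .$$
With $R=g_+/g_-$, we have
$$g_+-g_-=\lambda\epsilon,\qquad g_++g_-\le(q+u)d,\qquad 1<R\le r. \tag{1}$$
The *single-label procedure* labels $k$ points once and picks the classifier with the higher test accuracy, breaking ties by a fair coin. Its error is
$$\mathrm{Err}_1(k)=\mathbb P\Big(\sum_{\nu=1}^kG_\nu<0\Big)+\tfrac12\,\mathbb P\Big(\sum_{\nu=1}^kG_\nu=0\Big).$$

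### 3.1 The Precision of Decisive Labels

A label with $G=1$ is correct with probability $\mathrm{prec}_b=q\pi_b/g_+$. A label with $G=-1$ is correct with probability $\mathrm{prec}_w=q\pi_w/g_-$.

**Assumption 1.** *Decisive labels are mostly correct: $\frac12(\mathrm{prec}_b+\mathrm{prec}_w)\ge\frac12$. Equivalently,*
$$r^2\pi_b\pi_w\ge(\pi_b+\pi_0)(\pi_w+\pi_0).$$

Both forms say that $\mathrm{prec}_b\,\mathrm{prec}_w\ge(1-\mathrm{prec}_b)(1-\mathrm{prec}_w)$. For $K=2$ we have $\pi_0=0$, so the assumption always holds. It also holds whenever $\pi_0\le\pi_w$ and $r\ge2$.

We use the assumption only through the next lemma, proven in Appendix A. It says that $m$ agreeing labels on one data point are no stronger evidence than $m$ labels that favor the same classifier on different data points.

**Lemma 1.** *Under Assumption 1, for all integers $m\ge0$,*
$$L_m:=\frac{\pi_br^m+\pi_w+\pi_0}{\pi_wr^m+\pi_b+\pi_0}\le R^m .$$

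### 3.2 Independent Classifiers

Suppose the classifiers have accuracies $a_b>a_w\ge1/K$, err independently, and spread their errors uniformly. Then
$$\pi_b=a_b(1-a_w),\qquad \pi_w=a_w(1-a_b),\qquad \pi_0=\tfrac{K-2}{K-1}(1-a_b)(1-a_w).$$
It follows that $\pi_0\le(K-2)\pi_w\le (K-2)\pi_b$. Hence Assumption 1 holds if $r\ge K-1$, which means $q\ge1/2$. If $a_w\ge1/2$, then $\pi_0\le\pi_w$, and $q\ge2/(K+1)$ already suffices.

## 4 Proof of the Main Theorem

**Theorem 2.** *Let Assumption 1 hold and let $k\ge1$. Let $\mathrm{Err}$ be the error of any neutral procedure with budget $k$, or of any procedure with budget $k$ on the symmetrized problem.*

*(a) If $d\le1/2$, then $\mathrm{Err}\ge\mathrm{Err}_1(k)$.*

*(b) For every $d$, with $\beta=1-(\sqrt{g_+}-\sqrt{g_-})^2$,*
$$\mathrm{Err}\ \ge\ \tfrac12\beta^k\exp\Big(-\sqrt{2k\epsilon/(1-\epsilon)}\Big),\qquad \mathrm{Err}_1(k)\le\tfrac12\beta^k .$$

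The condition $d\le1/2$ holds whenever both accuracies are at least $3/4$. Some such condition is needed for (a), which can fail for any $d\in(2/3,1)$ (Appendix C.3).

By Section 2, it suffices to treat the symmetrized problem. We condition on all labels and regard the *predictions* as the observations. Each data point then becomes an independent experiment about which classifier is listed first. We replace these experiments by surrogates and bound how much one more label can improve a surrogate. The lemmas below are proven in Appendix A.

### 4.1 Experiments

Let $\theta\in\{+,-\}$ be uniform, where $+$ means that $c_b$ is listed first. An *experiment* is a finite list of pairs $(P,Q)$ with $P\ge Q\ge0$ whose *mass* $\sum(P+Q)$ is at most one.

Each pair stands for two outcomes. They have probabilities $P,Q$ under $\theta=+$ and $Q,P$ under $\theta=-$. A blank outcome takes the remaining probability, and pairs with $P=Q$ can be merged into it. The *signal* of a pair is $P-Q$. Given independent experiments with joint outcome laws $\mathbb P_\pm$, the least possible error in guessing $\theta$ is
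$$\tfrac12\sum_o\min\{\mathbb P_+(o),\mathbb P_-(o)\}.$$

We say that $\mathcal E'$ *dominates* $\mathcal E$ if $H_{\mathcal E'}(t)\ge H_{\mathcal E}(t)$ for all $t\ge1$, where
$$H_{\mathcal E}(t)=\sum_{(P,Q)\in\mathcal E}(P-tQ)_+ .$$

**Lemma 2 (Blackwell).** *Replacing one of several independent experiments by one that dominates it does not increase the least possible error.*

Write $R=e^{2\ell}$. A pair has *level* $m\in\{1,2,\dots\}$ if $P=R^mQ$. A *lattice experiment* consists of such pairs. Each of its outcomes $o$ has likelihood ratio $R^{M(o)}$ for an integer $M(o)$.

A pair with level $m$ and signal $\sigma$ has $P+Q=\sigma\coth m\ell$ and $2\sqrt{PQ}=\sigma/\sinh m\ell$. The *transform* of a lattice experiment is therefore
$$\varphi(\omega):=\sum_o\sqrt{\mathbb P_+(o)\mathbb P_-(o)}\,e^{\mathrm iM(o)\omega}=1-\sum_{\text{pairs}}\sigma f_m(\omega),\qquad f_m(\omega):=\frac{\cosh m\ell-\cos m\omega}{\sinh m\ell}. \tag{2}$$
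We put $f_0=0$. Transforms of independent experiments multiply.

We have $\min\{\mathbb P_+,\mathbb P_-\}=\sqrt{\mathbb P_+\mathbb P_-}\,e^{-\ell|M|}$. The function $1/f_1$ is the Poisson kernel, so $e^{-\ell|M|}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm iM\omega}/f_1(\omega)\,d\omega$. Thus independent lattice experiments with transforms $\varphi_\nu$ have least possible error
$$\frac1{4\pi}\int_{-\pi}^{\pi}\prod_\nu\varphi_\nu(\omega)\,\frac{d\omega}{f_1(\omega)}. \tag{3}$$

The gap indicator of a single label is the lattice experiment $\{(g_+,g_-)\}$. Its transform is $1-\gamma$, where
$$\gamma=\lambda\epsilon f_1=(g_++g_-)(1-z),\qquad z=\frac{\cos\omega}{\cosh\ell}.$$
Comparing test accuracies is the likelihood ratio test for $k$ copies of this experiment. Hence
$$\mathrm{Err}_1(k)=\frac1{4\pi}\int_{-\pi}^{\pi}(1-\gamma(\omega))^k\,\frac{d\omega}{f_1(\omega)}. \tag{4}$$

### 4.2 Surrogates for Relabeled Data Points

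The *history* $h$ of a data point is the sequence of labels it has received. Let $n_i$ count the labels of class $i$. In the symmetrized problem the correct class is uniform, so its posterior is $p_i\propto r^{n_i}$.

Condition on the strategy's randomness and on all labels. These are independent of $\theta$. The strategy's choices depend only on what we have conditioned on, so the likelihood factorizes over data points. Their correct classes are therefore independent, each with its own posterior $p$. By the same argument at earlier rounds, the law of a data point's next label depends only on its own history.

On a point with history $h$, agreeing predictions are equally likely under both orders and form the blank outcome. For $\theta=+$ and $i\ne j$, the listed classifiers predict $(i,j)$ with probability
$$\frac{\pi_bp_i+\pi_wp_j+\pi_0\bar p_{ij}}{K-1},$$
where $\bar p_{ij}$ is the average of the other $K-2$ entries of $p$. The last term is absent for $K=2$. For $\theta=-$, the roles of $i$ and $j$ are exchanged. This defines an experiment $\mathcal C(h)$ with one pair for each set $\{i,j\}$. From now on, sums over $\{i,j\}$ run over these sets, with the two classes named so that $n_i\ge n_j$ and hence $p_i\ge p_j$.

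The term $\bar p_{ij}$ is the main obstacle in the multiclass case. After the labels $i,j,i$, all other classes are unlikely. A lead of one vote can then be stronger evidence than a fresh decisive label. The next lemma shows that such gains are offset by losses on other sets $\{i,j\}$. Define the linear map
$$T(p,p')=\big(\pi_bp+(\pi_w+\pi_0)p',\ \ \pi_wp+(\pi_b+\pi_0)p'\big).$$

**Lemma 3.** *For any posterior $p$, the experiment $\mathcal C^0(h)$ with pairs $T(p_i,p_j)/(K-1)$ dominates $\mathcal C(h)$. Its mass is at most $d$, and its total signal is at most $\epsilon$.*

The pair $T(p_i,p_j)$ has ratio $L_{n_i-n_j}$, which is at most $R^{n_i-n_j}$ by Lemma 1. If $n_i>n_j$, we lower both entries by the same amount until the ratio equals $R^{n_i-n_j}$. This preserves the signal, does not increase the mass, and does not decrease $(P-tQ)_+$ for $t\ge1$. If $n_i=n_j$, we merge the pair into the blank outcome.

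The result is a lattice experiment $\mathcal S(h)$, the *surrogate*. It dominates $\mathcal C(h)$ and has transform
$$\varphi_h=1-\frac{\epsilon}{K-1}\sum_{\{i,j\}}(p_i-p_j)f_{n_i-n_j}.$$

**Lemma 4.** *Let $h'$ be $h$ extended by one more label. For every $\omega$,*
$$\mathbb E[\varphi_{h'}(\omega)\mid h]\ \ge\ (1-\gamma(\omega))\,\varphi_h(\omega). \tag{5}$$

**Proof of Theorem 2.** Let $\Pi_n(\omega)$ be the product of $\varphi_h(\omega)$ over all data points after $n$ rounds. The empty history has $\varphi=1$, so $\Pi_0=1$.

Suppose that at frequency $\omega$, all $\varphi_h$ and $1-\gamma$ are nonnegative. Each round changes one factor of the product. Whichever data point the strategy selects, (5) gives
$$\mathbb E[\Pi_{n+1}\mid\text{first }n\text{ rounds}]\ge(1-\gamma)\Pi_n.$$
Therefore
$$\mathbb E\,\Pi_k(\omega)\ge(1-\gamma(\omega))^k. \tag{6}$$

*(a)* A lattice experiment of mass at most $d$ has transform at least $1-2d$. For $d\le1/2$, inequality (6) thus holds at every $\omega$. Lemma 2, (3), (6) and (4) give
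$$\mathrm{Err}\ \ge\ \frac1{4\pi}\int_{-\pi}^{\pi}\mathbb E\,\Pi_k(\omega)\,\frac{d\omega}{f_1(\omega)}\ \ge\ \mathrm{Err}_1(k).$$

*(b)* We have $f_m(0)=\tanh(m\ell/2)\le1$, so $\varphi_h(0)\ge1-\epsilon>0$. Also $1-\gamma(0)=\beta>0$. Hence (6) holds at $\omega=0$.

Given the labels, the least possible error of the surrogates is $\frac12\Pi_k(0)\,\tilde{\mathbb E}\,e^{-\ell|M|}$, where $\tilde{\mathbb E}$ weights outcomes in proportion to $\sqrt{\mathbb P_+\mathbb P_-}$. Under these weights, $\ell M$ is a sum of at most $k$ independent symmetric variables. Since $t^2\le2\sinh t$ for $t\ge 0$, each has variance
$$\frac1{\varphi_h(0)}\sum_{\text{pairs}}\sigma\,\frac{(m\ell)^2}{\sinh m\ell}\ \le\ \frac{2\epsilon}{1-\epsilon}.$$
Jensen's inequality gives $\tilde{\mathbb E}\,e^{-\ell|M|}\ge\exp(-\sqrt{2k\epsilon/(1-\epsilon)})$. The lower bound now follows from Lemma 2 and (6). For single labels, the same expression and $e^{-\ell|M|}\le1$ give the upper bound. ∎

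### 4.3 Data Points of Varying Difficulty

Adaptivity looks most promising when some data points are harder than others, because repeated labels reveal which ones are hard. We now let each point have an unobserved label accuracy $q(x)\in[1/2,1]$, with errors uniform over the wrong classes. We define $u,\lambda,r$ and $g_\pm$ from the mean accuracy $q=\mathbb E\,q(x)\in(1/K,1)$.

**Theorem 3.** *Let $q(x)$ have any distribution on $[1/2,1]$ and be independent of $(y,c_b,c_w)$. Both conclusions of Theorem 2 hold if Assumption 1 is replaced by*
$$\frac d{g_+}+\frac d{g_-}\le1+r. \tag{7}$$

The proof is in Appendix B. For two classes and small margins, (7) holds whenever the mean accuracy exceeds $3/4$. For ten classes with $\pi_b\approx\pi_w\approx\pi_0$, a mean accuracy of $0.6$ is more than enough. Without a condition of this kind, relabeling can save an unbounded factor even for two classes (Appendix C.3).

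### 4.4 Application to Benchmarking

**Leaderboards.** Consider a benchmark with a neutral labeling strategy that scores each classifier by a neutral function of the labels and that classifier's predictions. Ties are broken at random. The order of any two classifiers is then the output of a neutral procedure.

Suppose every pair satisfies the conditions of Theorem 2(a). Then single labels minimize the probability of misordering each pair, simultaneously for all pairs. They therefore minimize the expected number of misordered pairs and the expected rank of the best classifier.

For $N$ classifiers, the probability of any mistake in the ranking lies between the largest pairwise error and $\binom N2$ times that error. By Theorem 2(b), single labels attain its optimal exponent, with no condition on disagreement rates.

**Unknown noise.** Take a symmetrized problem to which Theorem 2(a) applies. Consider any family of problems and noise models that contains it and satisfies $\mathbb P(G=1)\ge g_+$ and $\mathbb P(G=-1)\le g_-$ throughout. The other members may have arbitrary data-dependent noise. By stochastic dominance, single labels have error at most $\mathrm{Err}_1(k)$ on every member. By Theorem 2(a), they are exactly minimax optimal.

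An example is the correlated binary model of Dorner and Hardt. There, labels have accuracy $q_b$ where only $c_b$ is correct and $q_w$ where only $c_w$ is correct. Fix $\pi_b,\pi_w$ with $d\le1/2$ and allow all $q_b\ge q_w\ge q$. Then $\mathbb P(G=1)=q_b\pi_b+(1-q_w)\pi_w\ge g_+$ and $\mathbb P(G=-1)=d-\mathbb P(G=1)\le g_-$.

## 5 When Relabeling Wins

We now show that Assumption 1 marks the true boundary for small margins. Fix $\bar\pi>0$ and $\pi_0$, and let $\pi_b=\bar\pi+\epsilon/2$ and $\pi_w=\bar\pi-\epsilon/2$. As $\epsilon\to0$, both precisions tend to
$$\mathrm{prec}=\frac{q\bar\pi}{q\bar\pi+u(\bar\pi+\pi_0)} .$$
If $\mathrm{prec}>1/2$, Assumption 1 holds for all small margins. The next two theorems, proven in Appendix C, treat the other side.

**Theorem 4.** *Let $K\ge3$ and $\mathrm{prec}<1/2$. For every sufficiently large $k$, some neutral procedure that labels one data point twice and $k-2$ points once has error strictly below $\mathrm{Err}_1(k)$ for all sufficiently small $\epsilon$. The same holds if $\pi_b,\pi_w,\pi_0$ are perturbed by $O(\epsilon^2)$.*

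For the independent classifiers of Section 3.2, $\mathrm{prec}$ tends to $q$ as their accuracies approach $1/K$. The condition $q\ge1/2$ from that section is thus sharp for every $K\ge3$.

The gain in Theorem 4 may be small. With many classes, it becomes a constant fraction of the budget. Consider a rule that treats each data point separately and uses a bounded random number $\tau$ of labels on it. Suppose the resulting gap indicator has mean $\lambda'\epsilon$ and variance tending to $\kappa'$ as $\epsilon\to0$. We define its *cost* as $\kappa'\,\mathbb E\tau/\lambda'^2$.

With budget $k=\lfloor C/\epsilon^2\rfloor$, such a rule can process $\lfloor k/\mathbb E\tau-k^{2/3}\rfloor$ points with probability tending to one, by Chebyshev's inequality. By the central limit theorem, its error tends to $\Phi(-\sqrt{C/\text{cost}})$, where $\Phi$ is the standard normal distribution function. Ratios of costs are therefore ratios of the budgets needed to reach a given error.

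**Theorem 5.** *Fix $q\in(0,1)$, $d\in(0,1]$ and $A\ge1$. Let $\bar\pi=Ad/K$ and $\pi_0=d-2\bar\pi$, so that $\mathrm{prec}\to\mathrm{prec}_\infty:=qA/(qA+1-q)$ as $K\to\infty$. Relative to single labels:*

*(a) labeling until some class appears twice, and using that class, has cost at most $2\,\mathrm{prec}_\infty+o(1)$;*

*(b) a plurality vote over $\lceil3/q\rceil$ labels has cost at most $13\,\mathrm{prec}_\infty+o(1)$.*

Part (a) gives a saving as soon as $\mathrm{prec}_\infty<1/2$. For many classes, the threshold is thus also sharp for the leading term of the required budget. With $A=1$ and small $q$, both savings are arbitrarily large. This confirms Dorner and Hardt's suspicion that plurality voting can be competitive.

## 6 Conclusion

Under uniform noise and for small margins, one quantity decides whether to relabel: how often a label is correct when it sides with one classifier against the other. Above one half, single labels are optimal. Below one half, most decisive labels are chance matches between a wrong annotator and a wrong classifier, and a second label helps to expose them. A designer can estimate this quantity from a small, carefully labeled pilot set and a few existing models.

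Our results assume that unlabeled data is free, that all labels cost the same, and that the goal is ranking by accuracy. They do not cover strategies that select data points using their features or the classifiers' predictions.

Several questions remain open. First, exact optimality is undecided for disagreement rates between $1/2$ and $2/3$. Second, for fixed $K$, single labels may keep the optimal exponent somewhat below the threshold. Third, we do not know the sharp form of condition (7). Finally, non-uniform confusion matrices bias test accuracy itself, so the best design for them must also correct that bias.

## References

Abbe, E. and Boix-Adserà, E. (2019). Subadditivity beyond trees and the chi-squared mutual information. arXiv:1902.02431.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2).

Cheng, C., Asi, H. and Duchi, J. (2022). How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.

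Dorner, F. E. and Hardt, M. (2024). Don't label twice: Quantity beats quality when comparing binary classifiers on a budget. *ICML*. arXiv:2402.02249.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10(2).

Formentin, M. and Külske, C. (2009). A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton–Watson trees. *Electronic Communications in Probability* 14.

Karger, D. R., Oh, S. and Shah, D. (2014). Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research* 62(1).

Khetan, A. and Oh, S. (2016). Achieving budget-optimality with adaptive schemes in crowdsourcing. *NeurIPS*.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.

Pandita, D., Korn, F., Welty, C. and Homan, C. M. (2025). Forest vs tree: The $(N,K)$ trade-off in reproducible ML evaluation. arXiv:2508.03663.

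Richardson, T. and Urbanke, R. (2008). *Modern Coding Theory*. Cambridge University Press.

Sheng, V. S., Provost, F. and Ipeirotis, P. G. (2008). Get another label? Improving data quality and data mining using multiple, noisy labelers. *KDD*.

Tal, I. and Vardy, A. (2013). How to construct polar codes. *IEEE Transactions on Information Theory* 59(10).

## A Details on the Main Theorem

### A.1 Proof of Lemma 1

Put $A=\pi_w+\pi_0$, $B=\pi_b+\pi_0$ and $v=r^m$. Expanding the products gives
$$\frac{L_{m+1}}{L_m}=\frac{(\pi_brv+A)(\pi_wv+B)}{(\pi_bv+A)(\pi_wrv+B)}=1+\frac{(r-1)(\pi_bB-\pi_wA)}{D(v)},$$
where $D(v)=r\pi_b\pi_wv+AB/v+\pi_bB+r\pi_wA$. The numerator is positive because $\pi_bB-\pi_wA=\epsilon d$. For $v\ge r$, Assumption 1 gives
$$D(v)-D(1)=(v-1)\big(r\pi_b\pi_w-AB/v\big)\ge0 .$$
Hence $L_{m+1}/L_m\le L_1/L_0$ for all $m$. Since $L_0=1$ and $L_1=R$, the claim follows. ∎

### A.2 Proof of Lemma 2

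Fix an outcome of the other experiments, with probabilities $A$ and $B$ under the two orders. By symmetry we may assume $A\le B$. If $A=0$, this outcome contributes no error. Otherwise, summing over the outcomes of $\mathcal E$ gives
$$\sum_o\min\{A\,\mathbb P_+(o),B\,\mathbb P_-(o)\}=A-\sum_o\big(A\,\mathbb P_+(o)-B\,\mathbb P_-(o)\big)_+=A\big(1-H_{\mathcal E}(B/A)\big).$$
This does not increase when $\mathcal E$ is replaced by an experiment that dominates it. ∎

### A.3 Proof of Lemma 3

Note that $\sum_{\{i,j\}}(p_i+p_j)=K-1$. The entries of $T(p_i,p_j)$ have sum
$$(\pi_b+\pi_w)(p_i+p_j)+2\pi_0p_j\le d(p_i+p_j)$$
and difference $\epsilon(p_i-p_j)$. This gives the bounds on mass and signal.

For $K=2$ the two experiments coincide, so let $K\ge3$. Fix $t\ge1$ and set
$$\Gamma(p,p',p'')=(\pi_b-t\pi_w)p-(t\pi_b-\pi_w)p'-(t-1)\pi_0p''.$$
This function is linear, and nonincreasing in its last two arguments. We must show that
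$$\sum_{\{i,j\}}\Gamma(p_i,p_j,\bar p_{ij})_+\le\sum_{\{i,j\}}\Gamma(p_i,p_j,p_j)_+ .$$
By convexity, $\Gamma(p_i,p_j,\bar p_{ij})_+\le\frac1{K-2}\sum_{l\ne i,j}\Gamma(p_i,p_j,p_l)_+$. Each set $\{i,j\}$ lies in $K-2$ triples of classes. It therefore suffices to show, for $p\ge p'\ge p''$, that
$$\Gamma(p,p',p'')_++\Gamma(p,p'',p')_++\Gamma(p',p'',p)_+\ \le\ \Gamma(p,p',p')_++\Gamma(p,p'',p'')_++\Gamma(p',p'',p'')_+ .$$

The third term on the left is at most the third term on the right, by monotonicity. The numbers $\Gamma(p,p',p'')$ and $\Gamma(p,p'',p')$ both lie between $\Gamma(p,p',p')$ and $\Gamma(p,p'',p'')$, again by monotonicity. By linearity, they have the same sum as these two endpoints. Convexity of the positive part now gives the inequality for the first two terms. ∎

### A.4 Proof of Lemma 4

**Step 1: subadditivity.** We claim that $f_{m+1}\le f_m+f_1$. This is trivial for $m=0$. For $m\ge1$ and $\zeta=e^{-\ell+\mathrm i\omega}$, we have $f_m=|1-\zeta^m|^2/(1-|\zeta|^{2m})$. Moreover,
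$$1-\zeta^{m+1}=(1-\zeta^m)+\zeta^m(1-\zeta),\qquad 1-|\zeta|^{2m+2}=(1-|\zeta|^{2m})+|\zeta|^{2m}(1-|\zeta|^2).$$
The claim follows from the Cauchy–Schwarz inequality $|A+B|^2/(a+b)\le|A|^2/a+|B|^2/b$.

**Step 2: a three-term inequality.** Let $m\ge1$ and $s\ge s_0:=\tanh\ell/\tanh m\ell$. We claim that
$$\tfrac{1+s}2f_{m+1}+\tfrac{1-s}2f_{m-1}\le zf_m+sf_1, \tag{8}$$
with equality at $s=s_0$. We have
$$\frac{1\pm s_0}2=\frac{\sinh((m\pm1)\ell)}{2\cosh\ell\,\sinh m\ell}.$$
So at $s=s_0$, both sides of (8) equal
$$\frac{\cosh m\ell\,\cosh\ell-\cos m\omega\,\cos\omega}{\cosh\ell\,\sinh m\ell}.$$
The left side minus the right side is affine in $s$, with slope $\frac12(f_{m+1}-f_{m-1})-f_1$. By Step 1, this slope is at most zero, which proves (8).

**Step 3: one set of two classes.** Fix $\{i,j\}$ and let $m=n_i-n_j$, so that $p_i=r^mp_j$. Multiply the updated posterior of these two classes by the probability of the new label. The result is

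- $(qp_i,up_j)$ if the label is $i$;
- $(up_i,qp_j)$ if the label is $j$;
- $(up_i,up_j)$ for each of the other $K-2$ labels.

Write $r=e^{2\rho}$. For $m\ge1$, set
$$s=\frac{\lambda(p_i+p_j)}{(q+u)(p_i-p_j)}=\frac{\tanh\rho}{\tanh m\rho}.$$
The function $t\mapsto\tanh t/\tanh mt$ is nondecreasing, since its logarithmic derivative is $2/\sinh2t-2m/\sinh2mt\ge0$. By (1) we have $\rho\ge\ell$, so $s\ge s_0$.

After the new label, the term $(p_i-p_j)f_m$ has expected value
$$
\begin{aligned}
&(qp_i-up_j)f_{m+1}+(up_i-qp_j)f_{m-1}+(1-q-u)(p_i-p_j)f_m\\
&\quad=(p_i-p_j)\Big[(q+u)\Big(\tfrac{1+s}2f_{m+1}+\tfrac{1-s}2f_{m-1}\Big)+(1-q-u)f_m\Big]\\
&\quad\le\big(1-(q+u)(1-z)\big)(p_i-p_j)f_m+\lambda(p_i+p_j)f_1,
\end{aligned}
$$
by (8). For $m=0$ the expected value is $\lambda(p_i+p_j)f_1$, so the final bound holds there too.

**Step 4: summing.** Sum over $\{i,j\}$ and multiply by $\epsilon/(K-1)$. This gives
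$$1-\mathbb E[\varphi_{h'}\mid h]\le\big(1-(q+u)(1-z)\big)(1-\varphi_h)+\gamma .$$
We have $1-\varphi_h\ge0$, and $\gamma\le(q+u)(1-z)$ by (1). The right side is therefore at most $(1-\gamma)(1-\varphi_h)+\gamma=1-(1-\gamma)\varphi_h$. ∎

## B Proving Theorem 3

Write $u(x)=(1-q(x))/(K-1)$, so that $u(x)\le q(x)$. After $n$ labels on a data point, the posterior is
$$p_i\propto\mathbb E\big[q(x)^{n_i}u(x)^{n-n_i}\big].$$
This is nondecreasing in $n_i$. Since $q(x)$ is independent of $(y,c_b,c_w)$, the experiment $\mathcal C(h)$ has the same form as before, and Lemma 3 and formula (4) still apply.

The proof of Theorem 2 thus carries over once we find lattice experiments with three properties. They must dominate $\mathcal C^0(h)$ with no larger mass or signal. They must have $\varphi=1$ for the empty history. Finally, they must satisfy (5) whenever $d\le1/2$ or $\omega=0$.

**The surrogate.** Put $\eta=ud(1/g_++1/g_-)$. Condition (7) says that $\eta\le q+u$, so $\eta\le1$.

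The pair $(\pi_b,\pi_w)$ is the sum of a level-one pair with signal $(1-\eta)\epsilon$ and a level-two pair with signal $\eta\epsilon$. Indeed, the signals add up to $\epsilon$, and the second entries add up to
$$\frac{(1-\eta)\epsilon}{R-1}+\frac{\eta\epsilon}{R^2-1}=\frac{\epsilon}{R-1}\Big(1-\frac{\eta R}{R+1}\Big)=\frac{g_-}{\lambda}\Big(1-\frac{ud}{g_-}\Big)=\pi_w .$$

For each $\{i,j\}$, write
$$(p_i,p_j)=\alpha_0(1,1)+\alpha_1(q,u)+\alpha_2(1,0),$$
where $\alpha_2=(p_i-rp_j)_+$, $\alpha_1=(p_i-p_j-\alpha_2)/\lambda$ and $\alpha_0=p_j-u\alpha_1$. All three coefficients are nonnegative. By linearity,
$$T(p_i,p_j)=\alpha_0(d,d)+\alpha_1(g_+,g_-)+\alpha_2(\pi_b,\pi_w).$$

Split each pair of $\mathcal C^0(h)$ into these three pieces, and split the last piece as above. Splitting preserves mass and signal. It does not decrease $H$, because the positive part is subadditive. Merge the first piece into the blank outcome.

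The equality case of (8) with $m=1$ gives $f_2=(1+z)f_1$. The resulting lattice experiment therefore has transform
$$\varphi_h=1-\frac{\gamma}{K-1}\sum_{\{i,j\}}\Psi_{ij},\qquad \Psi_{ij}=\frac{p_i-p_j+\eta z\,(p_i-rp_j)_+}{\lambda}.$$
It equals one for the empty history.

**The effect of one label.** Let $\Psi'_{ij}$ be the expected value of $\Psi_{ij}$ after one more label, with the two classes renamed if their order changes. Inequality (5) follows by summing
$$\Psi'_{ij}-\Psi_{ij}\le p_i+p_j-\gamma\Psi_{ij} \tag{9}$$
over $\{i,j\}$. We prove (9) in two cases.

*Case $n_i>n_j$.* After the new label we still have $p_i\ge p_j$. Posteriors are martingales, so the expected value of $p_i-p_j$ is unchanged.

The expected new value of $(p_i-rp_j)_+$ is at least $\alpha_2$, by Jensen's inequality. It is at most $p_i-p_j=\alpha_2+\lambda\alpha_1$, because $r\ge1$. Hence the left side of (9) is at most $\eta z_+\alpha_1$.

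The right side equals
$$2\alpha_0+\alpha_1(q+u-\gamma)+\alpha_2\big(1-(1-\eta)\epsilon f_1-\eta\epsilon f_2\big).$$
A pair's term $\sigma f_m$ in (2) is at most twice its mass, and at most its mass if $\omega=0$. The two pieces of $(\pi_b,\pi_w)$ have total mass at most $d$. So the coefficient of $\alpha_2$ is nonnegative when $d\le1/2$ or $\omega=0$. In the same cases, (1) gives
$$q+u-\gamma\ge(q+u)\big(1-d(1-z)\big)\ge(q+u)z_+\ge\eta z_+ .$$
This proves (9).

*Case $n_i=n_j$.* Here $p_i=p_j$ and $\Psi_{ij}=0$, and we may assume $p_i>0$. Given $h$ and $y\in\{i,j\}$, the law of $q(x)$ is its prior reweighted by
$$\big(q(x)(1-q(x))\big)^{n_i}\,\big(1-q(x)\big)^{n-2n_i}.$$
This weight is nonincreasing on $[1/2,1]$. By Chebyshev's association inequality, the conditional means $\tilde q$ and $\tilde u$ of $q(x)$ and $u(x)$ satisfy $u\le\tilde u\le\tilde q\le q$.

A label $i$ gives the unnormalized posterior $(\tilde qp_i,\tilde up_i)$. Its ratio is at most $r$, so it contributes $(\tilde q-\tilde u)p_i/\lambda\le p_i$ to $\Psi'_{ij}$. A label $j$ contributes the same amount, and all other labels keep the tie. Hence $\Psi'_{ij}\le p_i+p_j$, which is (9). ∎

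## C Details on When Relabeling Wins

### C.1 Proof of Theorem 4

Let $\kappa=g_++g_-=2(\lambda\bar\pi+ud)$. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation at $\epsilon=0$. A single gap indicator has law
$$\mathbb P(G=g)=\mathbb P_0(G=g)\,(1+\epsilon\lambda g/\kappa).$$

For a point labeled twice, the two gap indicators satisfy
$$\mathbb P(\text{both are }\pm1)=\mu_2\pm\tfrac12\epsilon\lambda(q+u),\qquad \mathbb P(\text{one is }\pm1\text{ and one is }0)=\mu_1\pm\epsilon\lambda(1-q-u).$$
Here $\mu_2=\bar\pi\lambda(q+u)+du^2$, and $\mu_1>0$ does not depend on $\epsilon$. The probabilities of the remaining outcomes do not depend on $\epsilon$ either. Set
$$w_2=\frac{\kappa(q+u)}{2\mu_2},\qquad w_1=\frac{\kappa(1-q-u)}{\mu_1}.$$

On this point, award a classifier $w_2$ if it matches both labels and $w_1$ if it matches exactly one. On the other points, award one per match. Pick the classifier with the higher total, breaking ties by a fair coin. This procedure is neutral.

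Let $V$ be the score difference on the twice-labeled point. By the choice of weights, its law is $\mathbb P_0(V=v)(1+\epsilon\lambda v/\kappa)$. Let $S$ be the sum of the other $k-2$ gap indicators. For fixed $k$, the error is
$$\tfrac12-\tfrac12\,\mathbb E\,\mathrm{sign}(S+V)=\tfrac12-\frac{\epsilon\lambda}{2\kappa}\,\mathbb E_0|S+V|+O(\epsilon^2).$$
The same expansion holds for $\mathrm{Err}_1(k)$, with $V$ replaced by a sum $V^*$ of two independent gap indicators. Both errors are polynomials in $\pi_b,\pi_w,\pi_0$, so perturbations of size $O(\epsilon^2)$ do not affect the expansions. It remains to show that $\mathbb E_0|S+V|>\mathbb E_0|S+V^*|$ for large $k$.

Under $\mathbb P_0$, the variable $S$ is a symmetric random walk. Hence for real $v$,
$$\mathbb E_0|S+v|-\mathbb E_0|S|=\mathbb P_0(S=0)\,|v|+2\sum_{n\ge1}\mathbb P_0(S=n)\,(|v|-n)_+ .$$
The walk is aperiodic because $\kappa\le q+u<1$. By the local limit theorem, $\mathbb P_0(S=n)/\mathbb P_0(S=0)\to1$ for each fixed $n$. After division by $\mathbb P_0(S=0)$, the right side thus tends to
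$$\psi(v)=|v|+2\sum_{n\ge1}(|v|-n)_+ .$$

At integers, $\psi(v)=v^2$, so $\mathbb E_0\psi(V^*)=2\kappa$. On the other hand,
$$\mathbb E_0|V|=\kappa(2-q-u),\qquad \mathbb E_0(|V|-1)_+\ge2\mu_2(w_2-1)=2udq .$$
Therefore
$$\mathbb E_0\psi(V)-2\kappa\ \ge\ 4udq-\kappa(q+u)=2\lambda\big(u(\bar\pi+\pi_0)-q\bar\pi\big).$$
The last expression is positive exactly when $\mathrm{prec}<1/2$. ∎

### C.2 Proof of Theorem 5

Break plurality ties uniformly at random. By symmetry, both rules then output a label with uniform noise. Write $\lambda'$ for its value of $\lambda$, so that each wrong class has probability $(1-\lambda')/K$. Since $A\ge1$,
$$\kappa'=\frac{2d}K(\lambda'A+1-\lambda')\le\frac{2dA}K .$$
For single labels $\lambda'=\lambda\to q$, so their cost is $(1+o(1))\,2dA/(Kq\,\mathrm{prec}_\infty)$. The relative cost of either rule is thus at most
$$(1+o(1))\,\mathrm{prec}_\infty\,\frac{q\,\mathbb E\tau}{\lambda'^2}.$$

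*(a)* The rule stops after at most $K+1$ labels. It also stops by the time $\tau^*$ of the second correct label, so $\mathbb E\tau\le\mathbb E\tau^*=2/q$. A wrong output requires two equal wrong labels before $\tau^*$. This has probability at most $\mathbb E[(\tau^*)^2]/(K-1)$, which tends to zero. Hence $\lambda'\to1$, and the claim follows.

*(b)* Let $m=\lceil3/q\rceil$, so that $3\le mq\le4$. The vote is correct if at least two labels are correct and no two wrong labels coincide. A coincidence has probability $O(1/K)$.

By Cantelli's inequality, a binomial variable with mean $\mu\ge3$ is at most one with probability at most $\mu/(\mu+(\mu-1)^2)\le3/7$. Hence $\lambda'\ge4/7-o(1)$. The claim follows because $4\cdot(7/4)^2<13$. ∎

### C.3 The Side Conditions Are Needed

**High disagreement.** Let $K=2$, $k=3$ and $2/3<d<1$. Label one point twice and another once, and count all three labels as separate votes.

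Condition on which data points the classifiers disagree on, and let $N$ be the number of labels placed on those points. As $\lambda\to0$, these $N$ gap indicators have joint law $2^{-N}\big(1+\frac{\lambda\epsilon}{d}\sum G+O(\lambda^2)\big)$. The same holds for single labels. In both cases the error is
$$\tfrac12-\frac{\lambda\epsilon}{2d}\,\mathbb E\,e_N+O(\lambda^2),$$
where $(e_0,e_1,e_2,e_3)=(0,1,1,\frac32)$ lists the expected absolute sums of $0,1,2,3$ fair signs.

For single labels, $\mathbb E\,e_N=1-(1-d)^3+d^3/2$. With relabeling, $\mathbb E\,e_N=1-(1-d)^2+d^2/2$. The latter is larger by $d(1-d)(3d/2-1)>0$. So relabeling has strictly smaller error for $q$ close to $1/2$.

**Rare easy data points.** Let $K=2$. Let $q(x)=1$ with probability $\delta$ and $q(x)=1/2$ otherwise, independently of $(y,c_b,c_w)$. Single labels have cost $d/\delta^2$.

Now buy $m=\lceil\log_2(2/\delta)\rceil$ labels per point and keep only the unanimous points. This gives $\lambda'=\delta$ and $\kappa'\le d(\delta+2^{1-m})\le2d\delta$. The relative cost is at most $2\delta m$, which tends to zero with $\delta$. Condition (7) therefore cannot simply be dropped from Theorem 3.
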